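\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\R{\mathbb{R}}
\newcommand\mgen{\underline{\mathcal M}^{gen}}
\newcommand\minj{\underline{\mathcal M}^{inj}}
\newcommand\ninj{\underline{\mathcal N}^{inj}}
\newcommand\catd{\underline{\mathcal D}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Classifying clustering schemes that glue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Carlsson and M\'emoli showed that functoriality for all distance non-increasing maps singles out single linkage clustering, while functoriality for injective maps admits a vast family of methods. We show that the injective theory becomes rigid under a second property of connected components: they can be computed by gluing. We consider continuous functors which turn a network into a dissimilarity on its points, and ask that a piece attached along at most $k$ points affect the rest only through its own output on those points.

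For $k=3$ we obtain a full classification. On each range of scales, and up to a change of units, the functor is single linkage, shortest path distance, effective resistance, or the spin correlation of the Ising model. For $k\geq4$ exactly the Ising case is lost. No objective function, linearity, smoothness or scale invariance is assumed. For $k=2$, the hierarchical clustering functors are exactly the minimum cut methods, and the scale preserving functors are exactly a two-parameter family of nonlinear resistances.
\end{abstract}

\maketitle

\section{Introduction}

A clustering method has to combine many pairwise measurements into a judgement about which points belong together, and there are a few well known ways of doing so. Single linkage looks at the longest step of the best chain between two points. Isomap \cite{isomap} adds up the steps. Graph cut methods \cite{wu-leahy} count disjoint chains. The commute distance, which is closely tied to spectral clustering \cite{luxburg}, treats the data as an electrical circuit, and superparamagnetic clustering \cite{bwd} treats it as a magnet. Each of these methods rests on an analogy. One would like to know whether the list is an accident of history or whether something forces it.

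The axiomatic approach to this kind of question goes back to Jardine and Sibson \cite{jardine-sibson} and to Kleinberg \cite{kleinberg}. Carlsson and M\'emoli \cite{cm} took as their model the functor $\pi_0$ of connected components. On the category $\mgen$ of finite metric spaces and distance non-increasing maps they proved the following.

\begin{theorem}[\cite{cm}]\label{thm:cm}
A hierarchical clustering functor on $\mgen$ which preserves underlying sets, merges a two point space exactly at its diameter, and merges nothing below the smallest inter-point distance, is single linkage.
\end{theorem}

Single linkage cannot tell one chain from a thousand. Carlsson and M\'emoli therefore passed to the subcategory $\minj$ of injective maps, where density is visible. There they proved that the excisive functors are those generated by collections of test spaces. Any collection will do, so this result does not prefer one density sensitive method to another. In this paper we supply an explicit classification for injective maps, and find that it returns the list above.

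\subsection{Overview of our methods and results}
In topology, functoriality determines a construction only in combination with a gluing property such as that of van Kampen or Mayer--Vietoris. For $\pi_0$ the property reads as follows. To decide which points of $A$ are connected in $A\cup B$, all one needs to know about $B$ is which points of $A\cap B$ it connects. We impose the same requirement on clustering. In practical terms, a part of the data which touches the rest in few points may be processed separately and replaced by the result.

The union of two data sets along a common subset carries no measurements between the two sides. Our inputs are therefore \emph{networks}, a setting proposed at the end of \cite{cm} which contains $\minj$ as a full subcategory. Our outputs are dissimilarities. They include dendrograms, in the form of ultrametrics, and also changes of metric to be followed by single linkage, as in the factorization theorem of \cite{cm}. A \emph{scheme} is a continuous functor of this kind which leaves two point spaces unchanged.

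The main result, Theorem \ref{thm:main}, lists all schemes that \textbf{glue along three points}. The axis of scales splits into a closed set, on which the scheme is single linkage, and open intervals. On each interval the scheme is, after a change of units, shortest path distance (possibly truncated), effective resistance, or the correlation of the Ising model, which is the two-state case of the model in \cite{bwd}. Every such combination occurs. Gluing along \textbf{four} points removes the Ising model, and it implies gluing along any number of points.

The axioms mention neither currents nor spins. To find them, we attach to a scheme two operations, which describe links in series and in parallel. Outside of degenerate cases, invariance of domain forces a star--triangle transformation to exist. We then solve the resulting functional equation without assuming differentiability. Its only solutions are the classical transformations of Kennelly \cite{kennelly} and of Onsager (see \cite{baxter}).

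Gluing along \textbf{two} points is much weaker, and it admits density sensitive dendrograms. We prove that these are exactly the minimum cut methods (Theorem \ref{thm:cut}). We also prove that the scale preserving schemes form a two-parameter family (Theorem \ref{thm:scale}). The members of this family which do not glue along three points need exponentially many numbers to summarize a piece, however the summary is chosen (Theorem \ref{thm:summary}).

The methods that appear are known; what is new is that there are no others. The closest earlier results we know are these. Segarra, Roddenberry, M\'emoli and Ribeiro \cite{srmr} characterize shortest path distance among metric valued functors which fix every metric space, a hypothesis which excludes all our other cases. The two-parameter family is due to Gvishiani and Gurvich (see \cite{gurvich}), and is used in data analysis under the name of $p$-resistance \cite{alamgir}. Among monotone circuit laws, power laws are known to be the only ones for which a two-pole acts like a single element \cite[Remark 4]{gurvich}. Kalman and Krauthgamer \cite{kk} determine which members of the family admit star--triangle transformations. These last two results start from a circuit model, which for us is a conclusion.

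\subsection{Organization of the paper}
Section \ref{sec:prelim} contains background material. Section \ref{sec:functors} states the axioms and constructs the examples, and Section \ref{sec:laws} introduces the series and parallel laws of a scheme. The main classification is proved in Section \ref{sec:three}. Gluing along two points is treated in Section \ref{sec:two}, and Section \ref{sec:discussion} has concluding remarks.

\section{Preliminaries}\label{sec:prelim}

We regard $[0,\infty]$ as a compact interval. A minimum over the empty set equals $\infty$.

\begin{definition}
A \textbf{network} $N$ consists of a finite set of points and a finite set of links. Each link $e$ has two unordered endpoints and a length $\ell_e\in[0,\infty]$. Loops and parallel links are allowed. A \textbf{cut} between $x$ and $y$ is the set of links which join some set of points, containing $x$ but not $y$, to its complement.
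\end{definition}

The \emph{single linkage ultrametric} $u_N(x,y)$ is the least $t$ such that $x$ and $y$ are joined by a path of links of length at most $t$. If $x\neq y$, some cut between them has all its lengths at least $u_N(x,y)$: use the set of points that can be reached from $x$ along shorter links.

\begin{definition}
A \textbf{series law} is a continuous, commutative, associative and non-decreasing operation $\oplus$ on $[0,\infty]$ with neutral element $0$. A \textbf{parallel law} $\otimes$ is such an operation with neutral element $\infty$. The idempotents of a law form a closed set containing $0$ and $\infty$. We call the components of its complement the \textbf{bands} of the law.
\end{definition}

These operations are the continuous triangular conorms and norms, and their structure is classical.

\begin{theorem}[\cite{mostert-shields}; see {\cite[Chapter 5]{kmp}}]\label{thm:ms}
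Let $\oplus$ be a series law. Unless $a$ and $b$ lie in a common band, $a\oplus b=\max(a,b)$. For each band $(\alpha,\beta)$ there are $T\in(0,\infty]$ and an increasing homeomorphism $r:[\alpha,\beta]\to[0,T]$, unique up to a constant factor, such that
$$r(a\oplus b)=\min\big(T,r(a)+r(b)\big)\qquad\mbox{for all $a,b\in[\alpha,\beta]$.}$$
The same holds for a parallel law, with $\min(a,b)$ in place of $\max(a,b)$ and a decreasing homeomorphism $g$ in place of $r$.
\end{theorem}

We call $r$ and $g$ \emph{generators}. We also use Brouwer's theorem on \emph{invariance of domain}: a continuous injection from an open subset of $\R^n$ to $\R^n$ has open image.

\section{Functors and gluing}\label{sec:functors}

\subsection{Definitions}
The category $\ninj$ has networks as objects. A morphism is injective on points and on links, respects endpoints, and does not increase lengths. A finite metric space is a network with one link for each pair of points, and this makes $\minj$ a full subcategory of $\ninj$.

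The output category $\catd$ consists of finite sets $X$ with a symmetric function $X\times X\to[0,\infty]$ vanishing on the diagonal, and of the maps which do not increase this function. We do not require the triangle inequality.

\begin{definition}[\bf Schemes]
A \textbf{scheme} is a functor $\ninj\to\catd$, written $N\mapsto\rho_N$, which preserves underlying sets and maps and satisfies the following conditions.
\begin{description}
\item[(I)] If $N$ is a single link of length $\delta$ between $x\neq y$, then $\rho_N(x,y)=\delta$.
\item[(II)] $\rho_N$ depends continuously on the vector of lengths.
\item[(III)] The output is unchanged by deleting a link of length $\infty$ or by contracting a link of length $0$.
\end{description}
A scheme is \textbf{hierarchical} if every $\rho_N$ satisfies the ultrametric inequality. It is \textbf{scale preserving} if multiplying all lengths by $\lambda>0$ multiplies $\rho_N$ by $\lambda$.
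\end{definition}

For a hierarchical scheme the relations $\rho_N\leq t$ are nested partitions, and restriction to $\minj$ gives a hierarchical clustering functor in the sense of \cite{cm}. Any other scheme gives one when it is followed by single linkage.

If two networks $A$ and $B$ share a set $S$ of points and nothing else, we denote their union by $A\cup_SB$. Given a scheme, we call two networks containing $S$ \emph{equivalent} on $S$, and write $B\equiv B'$, if $\rho_B=\rho_{B'}$ on $S\times S$. The points of $S$ are the \emph{terminals}.

\begin{definition}[\bf Gluing]
A scheme \textbf{glues along $k$ points} if, whenever $|S|\leq k$ and $B\equiv B'$ on $S$, one has
$$\rho_{A\cup_SB}(x,y)=\rho_{A\cup_SB'}(x,y)\qquad\mbox{for all $A$ and all points $x,y$ of $A$.}$$
\end{definition}

\subsection{Examples}

\begin{example}[\bf Flow schemes]\label{ex:flow}
For $p,q\in(0,\infty]$ and $x\neq y$ let
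$$\rho^{p,q}_N(x,y)=\min_\theta\Big\|\big(\ell_e\,|\theta_e|^{1/p+1/q}\big)_e\Big\|_p,$$
where $\theta$ ranges over the unit flows from $x$ to $y$, and an entry is read as $0$ when $\theta_e=0$. Functoriality, (I) and (III) are immediate. Removing cycles from $\theta$, we may restrict to the compact set of flows with all $|\theta_e|\leq1$. The cost is jointly lower semicontinuous, and for fixed $\theta$ it is continuous in the lengths. The minimum is therefore both lower and upper semicontinuous, which is (II).

These schemes are scale preserving, and they glue along two points. Indeed, the least cost of sending an amount $t$ through a piece $B$ with terminals $z,z'$ is $|t|^{1/p+1/q}\rho^{p,q}_B(z,z')$.

Three of them deserve names: $\rho^{\infty,\infty}=u$ is single linkage, $\rho^{1,\infty}$ is shortest path distance, and $\rho^{1,1}$ is effective resistance. All three satisfy the triangle inequality and glue along any number of points. For the first two, gluing follows by cutting a path at its visits to $S$. For the third, the resistances on $S$ determine the least energy in $B$ of a potential with given values on $S$; see \cite[\S2.1]{kigami}. Here the values $0$ and $\infty$ record which terminals are short-circuited and which are disconnected.
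\end{example}

\begin{example}[\bf Cut schemes]\label{ex:cut}
Let $\otimes$ be a parallel law. The \emph{value} of a cut is the $\otimes$-product of its lengths, and the empty cut has value $\infty$. For $x\neq y$ let $\rho^\otimes_N(x,y)$ be the largest value of a cut between $x$ and $y$. Functoriality and (I)--(III) are immediate. The scheme is hierarchical, since a set which separates $x$ from $y$ separates any third point from one of them. It glues along two points: the best extension of a cut of $A$ to $B$ contributes the output of $B$ if the two terminals are separated, and $\infty$ otherwise.

If $a\otimes b=g^{-1}(g(a)+g(b))$, then $g(\rho^\otimes_N)$ is the minimum cut for the similarities $g(\ell_e)$. For $g(\ell)=1/\ell$, a group of $n$ points at mutual distance $\delta$ merges at $\delta/(n-1)$, while a single chain of links of length $\delta$ connects two such groups only at $\delta$.
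\end{example}

\begin{example}[\bf The Ising scheme]\label{ex:ising}
Assign spins $\sigma_z=\pm1$ to the points of $N$ with probability proportional to
$$\prod_{e=zz'}\big(1+\exp(-\ell_e)\,\sigma_z\sigma_{z'}\big),$$
and let $\rho_N(x,y)=-\log\mathbb E[\sigma_x\sigma_y]$. By the inequalities of Griffiths \cite{griffiths}, these expectations are non-negative and increase when lengths decrease, and $\rho_N$ satisfies the triangle inequality. Conditions (I)--(III) are immediate. The scheme glues along three points. Indeed, $B$ acts on $A$ only through the distribution which it gives to the spins in $S$. A distribution of at most three spins which is invariant under a global change of sign is determined by its pair correlations.
\end{example}

\subsection{Splicing}
Different constructions can be used on different ranges of scales. By a \textbf{model} we mean one of the following, each with a top value $T$:
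\begin{itemize}
\item the \emph{geodesic} model $\min(T,\rho^{1,\infty})$, for some $T\in(0,\infty]$;
\item the \emph{electrical} model $\rho^{1,1}$, with $T=\infty$;
\item the \emph{Ising} model of Example \ref{ex:ising}, with $T=\infty$.
\end{itemize}

\begin{definition}[\bf Splices]
Take any family of disjoint open intervals $J=(\alpha,\beta)\subseteq(0,\infty)$, and let $E$ be the complement of their union in $[0,\infty]$. For each $J$ choose a model and an increasing homeomorphism $r_J:[\alpha,\beta]\to[0,T]$. Extend $r_J$ by $0$ below $\alpha$ and by $T$ above $\beta$. Let $\mu_J$ be the output of the model on the network $N$ with lengths $r_J(\ell_e)$. The \textbf{splice} of these data is
$$\rho_N(x,y)=\begin{cases}r_J^{-1}\big(\mu_J(x,y)\big)\in[\alpha,\beta]&\mbox{if $u_N(x,y)\in J$,}\\ u_N(x,y)&\mbox{if $u_N(x,y)\in E$.}\end{cases}$$
\end{definition}

The empty family gives single linkage. The single interval $(0,\infty)$ gives a model after a change of units.

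\begin{lemma}\label{lem:splice}
A splice is a scheme which glues along three points. If the Ising model does not occur, it glues along any number of points. For every splice, each network with three terminals is equivalent to a star whose three leaves are the terminals.
\end{lemma}

\begin{proof}
In each model $\mu_J=0$ exactly when $u\leq\alpha$, and $\mu_J=T$ when $u\geq\beta$. It follows that, for all pairs of points,
\begin{equation}\label{eq:tests}
r_J(\rho)=\mu_J\ \mbox{ for every $J$},\qquad\quad \rho\leq t\iff u\leq t\ \mbox{ for every $t\in E$}.
\end{equation}
If $a<b$, then $[a,b)$ either meets $E$ or lies in a single $J$. So the non-decreasing functions $r_J$, together with the comparisons with elements of $E$, determine the order of $[0,\infty]$. By (\ref{eq:tests}), functoriality, (I), (III) and gluing are therefore inherited from the models and from the relations $u\leq t$.

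For (II), consider the sets of length vectors $\{\rho<t\}$ and $\{\rho>t\}$. For $t\in J$ they are open because $\mu_J$ is continuous. For $t$ in the interior of $E$ they are open because $u$ is continuous. Such $t$ are dense, so $\rho$ is continuous.

Finally, number three terminals so that $u(1,2)\leq u(1,3)=u(2,3)$. Suppose that all three values lie in one $J$. Then $\mu_J$ is a finite pseudometric on the terminals, and we give the leg at $i$ the length
$$r_J^{-1}\Big(\tfrac12\big(\mu_J(i,j)+\mu_J(i,j')-\mu_J(j,j')\big)\Big),\qquad\{i,j,j'\}=\{1,2,3\}.$$
Otherwise some $t\in E$ satisfies $u(1,2)\leq t\leq u(1,3)$, and then $\rho(1,2)\leq t\leq\rho(1,3)=\rho(2,3)$. The last equality is clear if $u(1,3)\in E$, and follows from $\mu_J(1,2)=0$ if $u(1,3)\in J$. In this case we take legs of lengths $\rho(1,2)$, $0$ and $\rho(1,3)$.
\end{proof}

\section{Invariants of a scheme}\label{sec:laws}

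Fix a scheme which glues along two points. Let $a\oplus b$ be its output between the ends of a path with two links of lengths $a$ and $b$. Let $a\otimes b$ be its output on two parallel links of these lengths.

\begin{lemma}\label{lem:basic}\hfill
\begin{enumerate}
\item Identifying points of a network does not increase the output. If the scheme glues along $|S|$ points, networks which are equivalent on $S$ remain equivalent when terminals are identified.
\item A piece attached at one point may be removed, and a piece attached at two points may be replaced by a link whose length is its output.
\item The operation $\oplus$ is a series law and $\otimes$ is a parallel law.
\item The value $\rho_N(x,y)$ is at most the $\oplus$-sum of any path from $x$ to $y$, and at least the $\otimes$-product of any cut between them.
\item If the scheme is hierarchical, then $\oplus=\max$.
\end{enumerate}
\end{lemma}

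\begin{proof}
By (III), to identify two points is the same as to attach a link of length $0$ between them. This gives (1), and (2) is the gluing property combined with (I). In (3), associativity follows by applying (2) in two ways to three links. The neutral elements come from (III), continuity from (II), and monotonicity and commutativity from functoriality. For (4), the inclusion of a path is a morphism, and each side of a cut can be identified to a point. For (5), apply the ultrametric inequality to a path with two links.
\end{proof}

We use (1) and (2) without further mention. For example, two parallel paths with lengths $a,b$ give, on identifying their midpoints, Lehman's inequality
\begin{equation}\label{eq:lehman}
(a\oplus b)\otimes(a\oplus b)\geq(a\otimes a)\oplus(b\otimes b).
\end{equation}

In all three models lengths add in series, up to the top value $T$. In parallel, the geodesic model takes the minimum, the electrical model adds the numbers $1/\ell$, and the Ising model adds the numbers $\operatorname{artanh}(\exp(-\ell))$. The laws of a splice are these laws on each interval $J$, read through $r_J$. For two lengths not in a common interval they are $\max$ and $\min$.

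\section{Gluing along three or more points}\label{sec:three}

\begin{theorem}[\textbf{Classification of schemes that glue}]\label{thm:main}
A scheme glues along three points if and only if it is a splice of geodesic, electrical and Ising models. It glues along four points if and only if it is a splice of geodesic and electrical models, and in that case it glues along any number of points.
\end{theorem}

Sufficiency is Lemma \ref{lem:splice}. For the rest of this section we fix a scheme which glues along three points.

\subsection{The degenerate cases}

\begin{lemma}\label{lem:degenerate}
Every idempotent of $\oplus$ is an idempotent of $\otimes$. If $(\alpha,\beta)$ is a band of $\oplus$, then either $\otimes=\min$ on $[\alpha,\beta]$, or $(\alpha,\beta)$ is also a band of $\otimes$ and both generators have range $[0,\infty]$.
\end{lemma}

\begin{proof}
Let $t\oplus t=t$. The paths $1,2,3$ and $1,3,2$ with links of length $t$ have all outputs equal to $t$, so they are equivalent. Identifying $1$ with $2$ gives $t=t\otimes t$. In particular $\alpha$ and $\beta$ are idempotents of $\otimes$, and $[\alpha,\beta]$ is closed under both laws.

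Let $r:[\alpha,\beta]\to[0,T]$ be the generator of $\oplus$. Suppose first that $\otimes$ has an idempotent $t\in(\alpha,\beta]$ with $r(t)<\infty$. Define $t'$ by $r(t')=r(t)/2$. The star with three legs $t'$ has outputs $t'\oplus t'=t$. The triangle with sides $t$ has outputs $t\otimes(t\oplus t)=t$. So they are equivalent, and identifying two terminals gives
$$(t'\otimes t')\oplus t'=t\otimes t=t.$$
This forces $r(t'\otimes t')\geq r(t')$, so $t'$ is an idempotent of $\otimes$ as well. We may halve repeatedly, and by (\ref{eq:lehman}) the idempotents of $\otimes$ are closed under $\oplus$. They are therefore dense in $[\alpha,\beta]$, and $\otimes=\min$ there.

Suppose now that there is no such $t$. Then $T=\infty$, and $(\alpha,\beta)$ is a band of $\otimes$, with a generator $g:[\alpha,\beta]\to[0,T']$. Call $g(\ell)$ the \emph{conductance} of a length $\ell$, and write the series law in terms of conductances:
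\begin{equation}\label{eq:s}
s(a,b)=g\big(g^{-1}(a)\oplus g^{-1}(b)\big).
\end{equation}
Assume that $T'$ is finite, say $T'=1$. Then $s(1,b)=b$, and $0<s(a,b)<b$ for $a,b\in(0,1)$. Choose $z\in(0,1)$ with $z+s(\frac14,\frac14)\geq1$, and put $2w=\frac14+s(z,\frac14)<\frac12$. Consider the triangles with conductances $(z,\frac14,\frac14)$ and $(1,w,w)$ on the sides $12,13,23$. The outputs of both have conductances $(1,2w,2w)$, so they are equivalent. Identifying $1$ with $2$ gives $\frac12=2w$, a contradiction. Hence $T'=\infty$.
\end{proof}

We call a band of the second kind \emph{strict}.

\subsection{Existence of a star--triangle transformation}
Fix a strict band $(\alpha,\beta)$ and label links by their conductances. Conductance $0$ means length $\beta$. Conductances add in parallel, and in series they combine by the function $s$ of (\ref{eq:s}). This function is strictly increasing in each variable on $(0,\infty)^2$, and $s(0,b)=0$.

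Let $S=\{1,\ldots,k\}$ with $k\geq3$. Let $K(n)$ be the complete graph on $S$ with conductances $n=(n_{ij})$, and let $Y(c)$ be the star with leaves $S$ and conductances $c=(c_i)$. For $\emptyset\neq I\subsetneq S$, the \emph{cut value} $W[I]$ of a network $W$ is the conductance of its output after $I$ and $S\setminus I$ have each been identified to a point. Writing $c(I)=\sum_{i\in I}c_i$, we have
$$K(n)[I]=\sum_{i\in I,\,j\notin I}n_{ij},\qquad Y(c)[I]=s\big(c(I),c(S\setminus I)\big).$$
Cut values add under unions along $S$. They determine $n$, since
\begin{equation}\label{eq:recover}
2n_{ij}=K(n)[\{i\}]+K(n)[\{j\}]-K(n)[\{i,j\}].
\end{equation}
Define $m_{ij}(c)$ by the same formula with $Y(c)$ in place of $K(n)$. These are continuous real functions of $c\in[0,\infty)^k$, and we do not yet know their signs.

\begin{lemma}\label{lem:mesh}
Suppose that the scheme glues along $k$ points. If $c\in[0,\infty)^k$, and all entries of $n$ and of $n+m(c)$ lie in $(0,\infty)$, then
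$$K(n)\cup_SY(c)\equiv K\big(n+m(c)\big).$$
\end{lemma}

\begin{proof}
Let $U=(0,\infty)^{\binom k2}$, and let $\Phi:U\to[0,\infty]^{\binom k2}$ send $n$ to the output of $K(n)$. Equivalent networks have the same cut values, so $\Phi$ is injective by (\ref{eq:recover}). It is continuous, and so $\Phi(U)$ is open by invariance of domain.

Let $\Omega$ be the set of pairs $(n,c)$ allowed in the statement. Subtracting $\max(0,-m_{ij}(c))$ from $n_{ij}$ defines a homeomorphism from $\Omega$ onto $U\times[0,\infty)^k$, so $\Omega$ is connected. Let $\Omega'\subseteq\Omega$ be the set where the conclusion holds. It is closed by continuity.

It is also open. Near a point of $\Omega'$ the output of $K(n)\cup_SY(c)$ stays in $\Phi(U)$, so this network is equivalent to some $K(n')$. Comparing cut values and using (\ref{eq:recover}), we get $n'=n+m(c)$.

Finally, $\beta$ is an idempotent of both laws, so all outputs of $Y(0)$ and of $K(0)$ equal $\beta$ by Lemma \ref{lem:basic}(4). Hence $K(n)\cup_SY(0)\equiv K(n)\cup_SK(0)\equiv K(n)$. Thus $\Omega'$ is not empty, and $\Omega'=\Omega$.
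\end{proof}

\begin{lemma}\label{lem:triangle}
For all $a,b,c\in(0,\infty)$ there are $x,y,z\in(0,\infty)$ such that
\begin{align}
y+z&=s(a,b+c),& z+x&=s(b,c+a),& x+y&=s(c,a+b),\label{eq:E1}\\
x+s(y,z)&=s(b,c),& y+s(z,x)&=s(c,a),& z+s(x,y)&=s(a,b).\label{eq:E2}
\end{align}
\end{lemma}

\begin{proof}
Take $k=3$, $Y=Y(a,b,c)$ and $(x,y,z)=(m_{23},m_{13},m_{12})$. Then (\ref{eq:E1}) holds by the definition of $m$.

Suppose that $x,y,z\geq0$. Letting $n\to0$ in Lemma \ref{lem:mesh} gives
$$K(m)\equiv K(0)\cup_SY\equiv Y(0)\cup_SY.$$
The last network contains $Y$, and it reduces to $Y$ when its two centers are identified. It is therefore equivalent to $Y$. Equating the outputs of $K(m)$ and of $Y$ gives (\ref{eq:E2}). Moreover, none of $x,y,z$ vanishes. For instance, $z=0$ would give $s(c,a)=y=s(a,b+c)$, contrary to strict monotonicity.

Thus the set of $(a,b,c)\in(0,\infty)^3$ for which $x,y,z>0$ is both open and closed. It contains $(1,1,1)$, so it is all of $(0,\infty)^3$.
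\end{proof}

\subsection{A uniqueness theorem for the star--triangle equations}
The next statement does not refer to networks. We will apply it with $R=r\circ g^{-1}$.

\begin{theorem}\label{thm:equation}
Let $R$ be a decreasing homeomorphism of $[0,\infty]$, and let
$$s(a,b)=R^{-1}\big(R(a)+R(b)\big).$$
Suppose that the conclusion of Lemma \ref{lem:triangle} holds. Then there are constants $C,\lambda>0$ such that
$$R(a)=C/a\qquad\mbox{or}\qquad R(a)=-C\log\tanh(\lambda a).$$
\end{theorem}

\begin{proof}
\emph{Step 1: a weak leg, to first order.} By (\ref{eq:E1}) and (\ref{eq:E2}),
$$s(a+c,b)=z+x\leq s(a,b)+s(c,b).$$
So $s(\cdot,b)$ is subadditive and increasing, and $s(a,b)\leq\lceil a/c\rceil s(c,b)$ for all $a,c>0$. Since $s(c,b)<c$, it follows that
$$h(b):=\lim_{c\to0}\frac{s(c,b)}{c}=\sup_{a>0}\frac{s(a,b)}{a}$$
exists and lies in $(0,1]$. Associativity of $s$ gives $h(s(a,b))=h(a)h(b)$. Thus $-\log h\circ R^{-1}$ is additive and non-negative, so that $h=\exp(-\eta R)$ for some $\eta\geq0$. In particular $h$ is continuous.

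Fix $a,b$ and let $c\to0$. Then $x,y\to0$, $z\to s(a,b)$ and $(x+y)/c\to h(a+b)$. Since $s$ is monotone and $h$ is continuous, both $s(z,x)/x$ and $s(y,z)/y$ tend to $h(a)h(b)$. Adding the first two equations of (\ref{eq:E2}) and dividing by $c$, we obtain
$$h(a+b)\big(1+h(a)h(b)\big)=h(a)+h(b).$$
If $\eta>0$, then $0<h<1$ and this says that $\operatorname{artanh}h$ is additive. Hence $h(a)=\tanh(\lambda a)$, which is the second alternative. From now on $\eta=0$, so that $s(c,b)=c+o(c)$ as $c\to0$ for each $b>0$.

\emph{Step 2: convexity.} Let $\varphi=R^{-1}$. By (\ref{eq:E1}) and (\ref{eq:E2}),
\begin{equation}\label{eq:lip}
s(a,b+c)-s(a,b)=y-s(x,y)<x+y<c.
\end{equation}
Given $t,\delta>0$, choose $a,b,c$ with $R(a)=\delta$, $R(b)=t+\delta$ and $R(b+c)=t$. Then (\ref{eq:lip}) reads
$$\varphi(t+\delta)-\varphi(t+2\delta)<\varphi(t)-\varphi(t+\delta).$$
So the continuous function $\varphi$ is convex on $(0,\infty)$, and so is its inverse $R$. Both have finite, strictly negative one-sided derivatives everywhere. It follows that $s$ has positive right partial derivatives $s_1,s_2$ at $(a,b)$, and these are at most $1$ by (\ref{eq:lip}). As $c\to0$, (\ref{eq:E1}) gives $x-y=(s_1-s_2)c+o(c)$ and $x+y=c+o(c)$. Therefore
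$$x/c\to\xi:=\tfrac12(1+s_1-s_2)\in(0,1).$$
Exchanging $a$ and $b$ replaces $\xi$ by $1-\xi$.

\emph{Step 3: a weak leg, to second order.} Let $D(c)=-\varphi'_+(R(c))$. This is a positive non-decreasing function, and by convexity
\begin{equation}\label{eq:mvt}
D(v)\leq\frac{w-v}{R(v)-R(w)}\leq D(w)\qquad\mbox{for $0<v<w<\infty$.}
\end{equation}
Subtracting the second equation of (\ref{eq:E2}) from the third of (\ref{eq:E1}) gives
$$x-s(x,z)=s(c,a+b)-s(c,a).$$
By (\ref{eq:mvt}), the left side is $R(z)$ times a number between $D(s(x,z))$ and $D(x)$. The right side is $R(a)-R(a+b)$ times a number between $D(s(c,a))$ and $D(c)$. As $c\to0$ we have $R(z)\to R(a)+R(b)$, $s(x,z)/c\to\xi$ and $s(c,a)/c\to1$. Put
$$\kappa=\frac{R(a)-R(a+b)}{R(a)+R(b)}\in(0,1).$$
Then for every small $\varepsilon>0$ and all sufficiently small $c$,
$$D\big((\xi-\varepsilon)c\big)\leq(\kappa+\varepsilon)D(c),\qquad D\big((\xi+\varepsilon)c\big)\geq(\kappa-\varepsilon)D\big((1-\varepsilon)c\big).$$
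We iterate these inequalities along geometric sequences and use the monotonicity of $D$ in between. This gives
$$\frac{\log(\kappa+\varepsilon)}{\log(\xi-\varepsilon)}\leq\liminf_{c\to0}\frac{\log D(c)}{\log c}\leq\limsup_{c\to0}\frac{\log D(c)}{\log c}\leq\frac{\log(\kappa-\varepsilon)}{\log\frac{\xi+\varepsilon}{1-\varepsilon}}.$$
Hence $\gamma=\lim_{c\to0}\log D(c)/\log c$ exists in $(0,\infty)$, and $\xi=\kappa^{1/\gamma}$. The number $\gamma$ does not depend on $a$ and $b$. Exchanging $a$ and $b$ and adding, we find that for all $a,b>0$
\begin{equation}\label{eq:gamma}
\big(R(a)-R(a+b)\big)^{1/\gamma}+\big(R(b)-R(a+b)\big)^{1/\gamma}=\big(R(a)+R(b)\big)^{1/\gamma}.
\end{equation}

\emph{Step 4: the exponent.} For $a=b$, equation (\ref{eq:gamma}) gives $R(2a)=\tau R(a)$ with $\tau=1-2^{1-\gamma}$. Then $\varphi(\tau t)=2\varphi(t)$, and so $D(2c)=(2/\tau)D(c)$. By the definition of $\gamma$ this means that $\tau=2^{1-\gamma}$. The two expressions for $\tau$ force $\gamma=2$. Squaring (\ref{eq:gamma}) twice now gives
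$$\big(R(a)-R(a+b)\big)\big(R(b)-R(a+b)\big)=R(a+b)^2,$$
that is, $1/R(a+b)=1/R(a)+1/R(b)$. Hence $R(a)=C/a$.
\end{proof}

\subsection{The classification}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\rho$ glue along three points. We build a splice $\rho'$ whose intervals are the bands of $\oplus$ and whose maps $r_J$ are generators. To a band on which $\otimes=\min$ we assign the geodesic model. By Lemma \ref{lem:degenerate} every other band is strict. On a strict band, Lemma \ref{lem:triangle} and Theorem \ref{thm:equation} let us rescale the generators so that $g=1/r$ or $g=\operatorname{artanh}(\exp(-r))$. We assign the electrical or the Ising model accordingly.

The schemes $\rho$ and $\rho'$ then have the same laws on each band. If $a$ and $b$ are not in a common band, an idempotent of both laws lies weakly between them, so $a\oplus b=\max(a,b)$ and $a\otimes b=\min(a,b)$. Thus the laws agree everywhere.

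We prove that $\rho_N(x,y)=\rho'_N(x,y)$ for all $x\neq y$, by induction on the number of links. If no link joins $x$ to another point, both sides are $\infty$ by Lemma \ref{lem:basic}(4). Otherwise let $e$ join $x$ to $v\neq x$, and let $B$ be $N$ without $e$. By induction $\rho_B=\rho'_B$. If $v=y$, both sides equal $\ell_e\otimes\rho_B(x,y)$.

If $v\neq y$, Lemma \ref{lem:splice} provides a star, with legs of lengths $a,b,c$ at $x,v,y$, which is equivalent to $B$ for $\rho'$. The outputs of a star are given by the series law, so it is equivalent to $B$ for $\rho$ too. We glue $e$ to the star in place of $B$, along $\{x,v,y\}$, and find that both sides equal
$$\big(a\otimes(\ell_e\oplus b)\big)\oplus c.$$
This proves that $\rho=\rho'$.

Now let $\rho$ glue along four points, and consider a strict band. Apply Lemma \ref{lem:mesh} with $k=4$, $c=(a,a,a,a)$ and $n$ large. All $m_{ij}$ have a common value $m$. Comparing cut values at $\{1\}$ and at $\{1,2\}$ gives $s(a,3a)=3m$ and $s(2a,2a)=4m$, so that
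$$4\,s(a,3a)=3\,s(2a,2a)\qquad\mbox{for all $a>0$.}$$
For the Ising model $s(a,b)=\frac12\log\big(\cosh(a+b)/\cosh(a-b)\big)$, and as $a\to\infty$ the two sides are asymptotic to $4a$ and $6a$. So the Ising model does not occur.
\end{proof}

A hierarchical scheme has $\oplus=\max$, which has no bands. We therefore obtain a counterpart of Theorem \ref{thm:cm} for injective maps.

\begin{corollary}\label{cor:sl}
Single linkage is the only hierarchical scheme which glues along three points.
\end{corollary}

\section{Gluing along two points}\label{sec:two}

The proof of Theorem \ref{thm:cm} compares a space with simple spaces that map into it and with simple spaces onto which it maps. We do the same with paths in parallel and with bundles of links in series. The fact that these two bounds meet is the duality of paths and cuts, in the form given by Duffin \cite{duffin}.

\subsection{Hierarchical clustering}

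\begin{theorem}[\textbf{Classification of hierarchical schemes}]\label{thm:cut}
The hierarchical schemes which glue along two points are exactly the cut schemes $\rho^\otimes$, one for each parallel law $\otimes$.
\end{theorem}

\begin{proof}
By Example \ref{ex:cut} and Lemma \ref{lem:basic}(5), it is enough to show that a scheme $\rho$ which glues along two points and has $\oplus=\max$ equals $\rho^\otimes$, where $\otimes$ is its parallel law. Fix $N$ and $x\neq y$, and omit them from the notation. Lemma \ref{lem:basic}(4) gives $\rho^\otimes\leq\rho\leq u$. Some cut has all its lengths at least $u$. So if $u$ is an idempotent of $\otimes$, then $\rho^\otimes\geq u$ and we are done.

Otherwise $u$ lies in a band $(\alpha,\beta)$ of $\otimes$, with generator $g:[\alpha,\beta]\to[0,T]$. Then $\rho^\otimes\geq\alpha$, and every cut between $x$ and $y$ has a link shorter than $\beta$. Hence $\rho^\otimes$ is unchanged if we delete the links of length at least $\beta$ and raise the lengths below $\alpha$ to $\alpha$. These changes do not decrease $\rho$. By continuity it now suffices to prove $\rho\leq\rho^\otimes$ when all lengths lie in $(\alpha,\beta)$.

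Give the link $e$ the capacity $g(\ell_e)$, and let $M$ be the least capacity of a cut. By the max-flow min-cut theorem there are paths from $x$ to $y$, with positive weights $w_1,\ldots,w_n$ of sum $M$, such that the weight through each link is at most its capacity. Delete the unused links and lengthen the others until equality holds. Then replace each link by parallel links of lengths $g^{-1}(w_i)$, one for each path through it.

Apart from isolated points, the result is obtained by identifying points in $n$ internally disjoint paths, the $i$-th of which has output $g^{-1}(w_i)$. Therefore $\rho\leq g^{-1}(\min(T,M))=\rho^\otimes$.
\end{proof}

\subsection{Scale invariance}

\begin{theorem}[\textbf{Classification of scale preserving schemes}]\label{thm:scale}
The scale preserving schemes which glue along two points are exactly the flow schemes $\rho^{p,q}$, with $p,q\in(0,\infty]$. Such a scheme glues along three points if and only if $q=\infty$ or $p=q$.
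\end{theorem}

\begin{proof}
The flow schemes have the required properties by Example \ref{ex:flow}. Conversely, let $\rho$ have them. We first identify its laws; this step is Bohnenblust's theorem \cite{bohnenblust}. The idempotents of $\oplus$ form a scale invariant set, so either $\oplus=\max$ or $(0,\infty)$ is a band. In the second case $r(\lambda\,\cdot)$ is again a generator, hence a multiple of $r$. So $r/r(1)$ is multiplicative and monotone, hence a power. The same applies to $\otimes$. Thus
$$a\oplus b=(a^p+b^p)^{1/p},\qquad a\otimes b=(a^{-q}+b^{-q})^{-1/q}$$
for some $p,q\in(0,\infty]$, and these are the laws of $\rho^{p,q}$. If $p=\infty$, both schemes equal $\rho^\otimes$ by the proof of Theorem \ref{thm:cut}. So let $p<\infty$. By continuity and Lemma \ref{lem:basic} we may assume that $N$ is connected and that its lengths lie in $(0,\infty)$. Fix $x\neq y$.

Suppose that $q<\infty$. Let $\theta$ minimize $\sum_e\ell_e^p|\theta_e|^{1+p/q}$ among unit flows, and orient the links so that $\theta_e\geq0$. Lagrange multipliers give a function $f$ on the points, with $f(x)=0$, which increases by $v_e=\ell_e^p\theta_e^{p/q}$ along each link $e$. The minimum equals $\sum_e\theta_ev_e=f(y)$. A link with $\theta_e>0$ has length
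$$\ell_e=v_e^{1/p}\,\theta_e^{-1/q}.$$
By the two laws, we may split such a link in series by dividing up $v_e$, or in parallel by dividing up $\theta_e$.

The flow has no cycles, so it is a sum of flows along paths, with weights $w_i$ of sum $1$. Delete the links without flow, and split the others in parallel, one part for each path. As before, the result is obtained by identifying points in internally disjoint paths. These have outputs $f(y)^{1/p}w_i^{-1/q}$, so $\rho_N(x,y)\leq f(y)^{1/p}$.

For the reverse inequality, return to $N$ and contract the links on which $f$ is constant. Every point now lies on one of the paths, so $0\leq f\leq f(y)$. Split the remaining links in series at all values of $f$, and identify points with equal values. We obtain a chain of bundles of parallel links, each carrying total flow $1$. The bundle between consecutive values $t<t'$ has output $(t'-t)^{1/p}$. Hence $\rho_N(x,y)\geq f(y)^{1/p}$.

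Suppose that $q=\infty$. Let $d$ be shortest path distance for the lengths $\ell_e^p$, and let $f=\min(d(x,\cdot),d(x,y))$. A shortest path gives $\rho_N(x,y)\leq f(y)^{1/p}$. Shorten each link $zz'$ to $|f(z)-f(z')|^{1/p}$, and then contract, split and identify as in the previous paragraph. This gives the reverse inequality. In all cases $\rho=\rho^{p,q}$.

Finally, if $q=\infty$ or $p=q$, then $\rho^{p,q}$ is a splice. If $q<\infty$ and $\rho^{p,q}$ glues along three points, then $p<\infty$ by Lemma \ref{lem:degenerate}. Lemma \ref{lem:triangle} and Theorem \ref{thm:equation} then apply to $R(a)=a^{-p/q}$ and give $p=q$.
\end{proof}

\subsection{Other ways to summarize a piece}
The gluing property asks that a piece be summarized by its output. For scale preserving schemes, nothing is gained by allowing other summaries of moderate size. Fix $S=\{1,\ldots,k\}$. A \textbf{summary of dimension $n$} is a map $\Sigma$ from networks containing $S$ to $\R^n$, continuous in the lengths, such that $\Sigma(B)=\Sigma(B')$ implies $\rho_{A\cup_SB}=\rho_{A\cup_SB'}$ on $A$, for all $A$.

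\begin{theorem}\label{thm:summary}
If $q=\infty$ or $p=q$, then $\rho^{p,q}$ has a summary of dimension $\binom k2$. Otherwise every summary has dimension at least $2^{k-1}-1$.
\end{theorem}

For minimum cuts, that is for $p=\infty$, an exponential bound of this kind is in \cite{kr}.

\begin{proof}
In the first case we use the output itself, after identifying $[0,\infty]$ with $[0,1]$. In the second case let $\nu=p/q\in(0,\infty]$, so that $\nu\neq1$, and use the conductances $\ell^{-q}$. A star $Y(c)$ of total conductance $1$ has cut values $\psi(c(I))$, where
$$\psi(t)=t(1-t)\big(t^\nu+(1-t)^\nu\big)^{-1/\nu},\qquad 0<t<1.$$
This function is not a polynomial. For $\nu=\infty$ it is $\min(t,1-t)$. For finite $\nu$, the expansion $\psi(t)/t=1-t^\nu/\nu+o(t^\nu)$ would force $\nu$ to be an integer. The non-constant polynomial $t^\nu+(1-t)^\nu$ would then divide $t^\nu(1-t)^\nu$, although it vanishes at neither $0$ nor $1$.

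We claim that the $L=2^{k-1}-1$ functions $\psi(c(I))$, for $\emptyset\neq I\subseteq\{1,\ldots,k-1\}$, are linearly independent on the open set where $c_1,\ldots,c_{k-1}$ are positive with sum less than $1$. Suppose that a linear relation involves $I_0$. For each $I\neq I_0$ choose a direction along which $c(I)$ is constant and $c(I_0)$ is not. Differentiating the relation along all these directions, in the sense of distributions, shows that a derivative of $\psi$ vanishes on $(0,1)$. This is impossible.

So there are $L$ stars with linearly independent vectors of cut values. Multiply their conductances by $t_1,\ldots,t_L>0$ and take their union along $S$. Distinct vectors $(t_j)$ give distinct cut values, and hence distinct summaries. Thus $(0,\infty)^L$ injects continuously into $\R^n$, and $n\geq L$ by invariance of domain.
\end{proof}

\section{Discussion}\label{sec:discussion}

In \cite{cm} the classification changes with the class of morphisms. Here it changes with the size of the sets along which one glues, and it stops changing at four. The results also locate the cost of insisting on dendrograms. A hierarchical scheme which notices how many chains join two points can glue along pairs, and it is then a minimum cut method. By Corollary \ref{cor:sl} it cannot glue along triples. To keep both properties one must allow more general outputs, and the only way to do so is through the graph Laplacian or the Ising model.

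We have not classified the schemes which glue along two points and are neither hierarchical nor scale preserving. There are further examples. One is $-\log$ of the probability that two points are connected when each link is kept independently with probability $\exp(-\ell_e)$. Our proofs use continuity in an essential way, and they treat only symmetric networks. It would be interesting to know which methods the same axioms select for directed data.

\end{document}
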